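\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Gatewise adaptive smoothing: a dimension-free $\tilde O(1/N)$ rate for Lipschitz convex expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothing improves the rate of nonsmooth convex minimization from $1/\sqrt N$ to $1/N$. In exchange, it replaces the Lipschitz constant of the objective by a constant that depends on the representation and can be much larger. We show that this exchange is avoidable when the nonsmooth term is a convex expression, that is, a network of affine functions, sums, maxima, norms and other smoothable Lipschitz atoms obeying the usual composition rule. We give an accelerated method in which each gate adapts its own smoothing parameter. Suppose that the expression has weighted depth $D$ and is $G$-Lipschitz on the whole space, and that a solution lies within distance $R$. Then the error after $N$ iterations is $O(DGR\sqrt{\ln N}/N)$, plus the usual terms for a smooth component and for sampling noise. With exact gradients, an iteration costs one projection and a constant number of passes through the expression. For every formula of sums and maxima with $S$ affine leaves, one can take $D=O(\ln S)$. We also give an expectation in $\R^n$ with $G\le\sqrt2$ and $D=O(\sqrt{\ln n})$ for which every fixed scenario-wise convex smoothing has a rate constant of order at least $n^{1/4}$. Finally, for deterministic methods that access the data by matrix-vector products, neither the power of $N$ nor the power of $D$ in our bound can be improved.
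\end{abstract}

\section{Introduction}

We study the convex composite problem
\begin{equation}\label{prob}
\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\},\qquad f(x)=E[F(x,\xi)],\quad h(x)=E[H(x,\xi)].
\end{equation}
The set $X\subseteq\R^n$ is closed and convex, the random scenario $\xi$ takes values in $\Xi$, and a minimizer $x^*$ exists. The function $f$ is convex, and its gradient is Lipschitz on $X$ with a constant $L_f>0$. The function $h$ is convex, nonsmooth and $G$-Lipschitz on $\R^n$. Deterministic problems correspond to a single scenario. We write $R$ for a bound on the distance from the starting point to $x^*$.

Suppose for the moment that $f\equiv0$. The subgradient method has error $O(GR/\sqrt N)$, and no black-box method does better in high dimension \cite{NY}. Nesterov \cite{Nes05} obtained the rate $1/N$ by smoothing an explicit max representation of $h$; see \cite{Survey} for an account of this structural approach. Beck and Teboulle \cite{BT} treated general smoothable functions, and Tran-Dinh \cite{TD} let the smoothing parameter decrease during the run. Stochastic versions, related to Lan's accelerated method \cite{Lan}, appear in \cite{DBW,OG}. Wang and Zhang \cite{WZ21} combined mini-batches and a decreasing parameter with general smoothing functions, so that neither a max representation nor a proximal operator is needed. They argued that the black-box barrier should not govern practice, since some structure of the objective is always known. Their later method \cite{WZ23} takes $O(1/\epsilon)$ iterations and $O(1/\epsilon^2)$ samples to reach accuracy $\epsilon$.

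These results do not yet show that structure beats the black-box bound. They start from approximations of $h$ with error $\kappa\mu$ and $(L/\mu)$-Lipschitz gradient, and at best they give the error $O(\sqrt{\kappa L}\,R/N)$. The Moreau envelope has $\sqrt{\kappa L}\le G$, but it needs the proximal operator of the whole of $h$. Randomized smoothing is always available, but has $\sqrt{\kappa L}$ of order $n^{1/4}G$ \cite{DBW}. Smoothing the parts of $h$ one by one is cheap, and has been developed for game trees \cite{Hoda} and dynamic programs \cite{MB}. Its constants are assembled from those of the parts and may far exceed $G$. This leaves the following question.
\begin{quote}
If $h$ is written down by rules that make its convexity evident, can one obtain the rate $1/N$ with the same constant $GR$, and the same cost per iteration, as the subgradient method?
\end{quote}

We give a positive answer, up to the depth of the description and a logarithm. The descriptions that we allow are those of disciplined convex programming \cite{GBY} with Lipschitz atoms. We call them \emph{convex expressions} (Definition~\ref{def:expr}). Their \emph{weighted depth} $D$ is the largest total weight of a path. A sum has weight $0$, a positive part or a Euclidean norm has weight $1$, and a maximum of $q$ terms has weight $\max\{1,\frac12\sqrt{\ln q}\}$. Our results are as follows.

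\begin{itemize}
\item If each $H(\cdot,\xi)$ has weighted depth at most $D$, the gatewise adaptive smoothing accelerated gradient (GASAG) method satisfies
\[
E[\psi(y_N)-\psi^*]=O\left(\frac{L_fR^2}{N^2}+\frac{DGR\sqrt{\ln N}}{N}+\frac{\sigma R}{\sqrt{mN}}\right),
\]
where $m$ is the batch size and $\sigma^2$ bounds the variance (Theorem~\ref{thm:main}). Here $G$ is the Lipschitz constant of $h$ itself, not an estimate obtained from its parts. Neither the dimension nor the number of gates appears. With finitely many scenarios and exact gradients, an iteration costs a projection and $O(1)$ passes through the expressions. Mini-batches carry an extra arithmetic cost, described in Remark~\ref{rem:cost}.
\item For a formula made of sums and maxima of $S$ affine functions, however deeply nested, $D$ can be replaced by $O(\ln S)$ (Corollary~\ref{cor:formula}).
\item This bound cannot be obtained by inserting a better scenario-wise smoothing function into the existing guarantees. For an example with $G\le\sqrt2$ and two nonlinear layers, every such function has $\kappa L\ge\sqrt n/17$ (Theorem~\ref{thm:static}).
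\item For deterministic methods that reach the affine data through matrix-vector products, the bound is tight up to a factor $O(\ln N)$, both for $D=1$ and for $D$ of order $\sqrt{N\ln N}$ (Theorem~\ref{thm:lower}).
\end{itemize}
For a single maximum of affine functions over a ball, Karmarkar, O'Carroll and Sidford \cite{KOS} need only $\epsilon^{-2/3}$ products, up to polylogarithmic factors in the matrix size and $1/\epsilon$. Theorem~\ref{thm:lower} shows that this exponent does not extend to all expressions.

The method never bounds the curvature of the smoothed objective. Each gate is smoothed from below. After a step, the gate raises its parameter by the linearization error that it has just incurred, and this pushes the whole smoothed objective below its linearization. The main task is to show that the accumulated parameters cause little bias.

Several ingredients have precedents. The update resembles AdaHedge \cite{AdaHedge}. Charging each node for its own error is the principle of counterfactual regret minimization \cite{CFR,PCFR}. Paying for such errors with the movement of the iterates is familiar from optimistic online learning \cite{RS}. Lemma~\ref{lem:random} is a finite form of the randomization behind the Nikishin--Maurey factorization theorems \cite{Nik,Mau}. To our knowledge, the resulting rate in terms of the true Lipschitz constant is new.

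Section 2 defines expressions and their smoothing. Section 3 presents and analyzes the method. Section 4 proves the lower bounds, and Section 5 discusses applications. We write $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection onto $X$, and $[r]_+=\max\{r,0\}$. Costs are counted in real arithmetic.

\section{Preliminaries}

Let $\phi:\R^q\to\R$ be convex and Lipschitz. Its recession function $\phi^\infty(e)=\lim_{t\to\infty}\phi(te)/t$ is finite, convex and positively homogeneous. By \cite[Theorem 8.5]{Rock},
\begin{equation}\label{rec}
\langle g,e\rangle\le\phi(s+e)-\phi(s)\le\phi^\infty(e)\qquad\text{for all }s,e\in\R^q,\ g\in\partial\phi(s).
\end{equation}
In particular, $\phi$ is nondecreasing in a coordinate if and only if $\phi^\infty$ is. We measure increments by the seminorm
\[
|e|_\phi:=\phi^\infty(e)+\phi^\infty(-e).
\]

\begin{definition}\label{def:smooth}
A function $\tilde\phi:\R^q\times[0,\infty)\to\R$ is a \emph{smoothing function of $\phi$ with weight $c\ge1$} if the following hold.
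\begin{itemize}
\item[(i)] $\tilde\phi$ is jointly convex and $\tilde\phi(\cdot,0)=\phi$.
\item[(ii)] $\mu'-\mu\le\tilde\phi(s,\mu)-\tilde\phi(s,\mu')\le3(\mu'-\mu)$ whenever $0\le\mu\le\mu'$.
\item[(iii)] For $\mu>0$, the function $\tilde\phi(\cdot,\mu)$ is differentiable and
\[
B(s,e,\mu):=\tilde\phi(s+e,\mu)-\tilde\phi(s,\mu)-\langle\nabla\tilde\phi(s,\mu),e\rangle\le\frac{c^2}{2\mu}|e|_\phi^2 .
\]
\end{itemize}
\end{definition}

Gradients are always taken with $\mu$ fixed. Condition (ii) is a normalization of the Lipschitz continuity in $\mu$ assumed in \cite{WZ21}. Indeed, suppose that $\hat\phi$ satisfies (i), is $\kappa$-Lipschitz in $\mu$, and satisfies (iii) with $L$ in place of $c^2$. Then
\begin{equation}\label{normalize}
\tilde\phi(s,\mu)=\hat\phi(s,\mu/\kappa)-2\mu
\end{equation}
satisfies Definition~\ref{def:smooth} with $c=\max\{1,\sqrt{\kappa L}\}$.

By (ii), $\tilde\phi(\cdot,\mu)-\phi$ is bounded, so the two functions have the same recession function. They are therefore nondecreasing in the same coordinates, and \eqref{rec} gives
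\begin{equation}\label{Bw}
0\le B(s,e,\mu)\le|e|_\phi .
\end{equation}

\begin{example}\label{ex:atoms}
The following standard approximations become smoothing functions through \eqref{normalize}.
\begin{itemize}
\item[(a)] For $\phi(s)=\max_i s_i$ we have $|e|_\phi=\max_ie_i-\min_ie_i$. The function $\hat\phi=\mu\ln\sum_i\exp(s_i/\mu)$ has $\kappa=\ln q$ and $L=1/4$, so $c=\max\{1,\frac12\sqrt{\ln q}\}$. This includes positive parts and absolute values of affine functions.
\item[(b)] For $\phi(s)=\|s\|$, take $\hat\phi=\sqrt{\|s\|^2+\mu^2}$. Then $\kappa=1$, $L=1/4$ and $c=1$.
\item[(c)] For a nonaffine $\phi$ of one variable, take $\hat\phi=\frac12\int_{-1}^1\phi(s+\mu t)\,dt$. Then $\kappa=|1|_\phi/4$, $L=1/(2|1|_\phi)$ and $c=1$.
\item[(d)] Every convex Lipschitz $\phi$ on $\R^q$ admits $c\le\sqrt q$. After a subgradient is subtracted, $\phi$ is $1$-Lipschitz for $|\cdot|_\phi$. John's theorem gives a Euclidean seminorm with $\|\cdot\|_J\le|\cdot|_\phi\le\sqrt q\,\|\cdot\|_J$. The Moreau envelope for $\|\cdot\|_J$ has $\kappa=q/2$ and $L=1$.
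\end{itemize}
\end{example}

\begin{definition}\label{def:expr}
A \emph{convex expression} is a finite directed acyclic graph with an output node, in which each node $v$ computes a function $h_v:\R^n\to\R$. A \emph{leaf} computes an affine function. A \emph{gate} with inputs $v_1,\dots,v_q$ computes
\[
h_v=\phi_v(h_{v_1},\dots,h_{v_q}),
\]
where the atom $\phi_v$ is convex, Lipschitz, and nondecreasing in every argument that is not a leaf. If $\phi_v$ is affine, its weight is $c_v=0$. Otherwise the gate is \emph{nonlinear} and comes with a smoothing function $\tilde\phi_v$ of weight $c_v$. Put $D_v=0$ at leaves and $D_v=c_v+\max_iD_{v_i}$ at gates. The \emph{weighted depth} is the value of $D_v$ at the output.
\end{definition}

A \emph{parameter vector} $\mu$ assigns a number $\mu_v\ge0$ to every nonlinear gate, and is called positive if all these numbers are positive. At affine gates we put $\mu_v=0$ and $\tilde\phi_v=\phi_v$. At leaves let $\tilde h_v=h_v$ and $\rho_v=0$. At gates let
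\begin{align*}
\tilde h_v(x,\mu)&=\tilde\phi_v\big((\tilde h_{v_i}(x,\mu))_i,\ \mu_v\big),\\
\rho_v(\mu)&=\mu_v+\phi_v^\infty\big((\rho_{v_i}(\mu))_i\big).
\end{align*}
The number $\rho_v$ will bound the bias of $\tilde h_v$. We also need the seminorms
\[
w_v(u):=h_v^\infty(u)+h_v^\infty(-u),\qquad u\in\R^n,
\]
which vanish at leaves.

\begin{lemma}\label{lem:basic}
For every node $v$ the following hold.
\begin{itemize}
\item[(a)] $\rho_v$ is nonnegative, nondecreasing, convex and positively homogeneous.
\item[(b)] $\tilde h_v$ is jointly convex, is differentiable in $x$ for positive $\mu$, and satisfies
$h_v-3\rho_v(\mu)\le\tilde h_v(\cdot,\mu)\le h_v$.
\item[(c)] If $v$ is a gate, $\mu$ is positive and $e=(\langle\nabla\tilde h_{v_i}(x,\mu),u\rangle)_i$, then $|e|_{\phi_v}\le w_v(u)$.
\item[(d)] If $\mu_{v'}=c_{v'}w_{v'}(u)$ at every gate $v'$, then $\rho_v(\mu)\le D_vw_v(u)$.
\end{itemize}
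\end{lemma}

\begin{proof}
Parts (a), (b) and (d) are proved by induction from the leaves. Whenever we compare two arguments of an atom, their leaf coordinates agree, so monotonicity in the other coordinates suffices.

Part (a), and the convexity and differentiability in (b), follow from the composition rules. The upper bound in (b) follows from $\tilde\phi_v\le\phi_v$. For the lower bound, \eqref{rec} and Definition~\ref{def:smooth}(ii) give
\[
h_v\le\phi_v\big((\tilde h_{v_i}+3\rho_{v_i})_i\big)\le\phi_v\big((\tilde h_{v_i})_i\big)+3\phi_v^\infty\big((\rho_{v_i})_i\big)\le\tilde h_v+3\rho_v .
\]

Since $\phi_v$ is Lipschitz and $h_{v_i}(tu)=th_{v_i}^\infty(u)+o(t)$, we have
\begin{equation}\label{chain}
h_v^\infty(u)=\phi_v^\infty\big((h_{v_i}^\infty(u))_i\big).
\end{equation}
By (b), $\tilde h_{v_i}(\cdot,\mu)$ has recession function $h_{v_i}^\infty$. So in (c) we have $e_i\le h_{v_i}^\infty(u)$, with equality at leaves, and hence $\phi_v^\infty(e)\le h_v^\infty(u)$. Adding the same inequality for $-u$ proves (c).

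Subadditivity of $\phi_v^\infty$ and \eqref{chain} give $\phi_v^\infty((w_{v_i}(u))_i)\le w_v(u)$. In (d), the induction hypothesis gives $\rho_{v_i}\le(D_v-c_v)w_{v_i}(u)$. Therefore
\[
\rho_v\le c_vw_v(u)+(D_v-c_v)\,\phi_v^\infty\big((w_{v_i}(u))_i\big)\le D_vw_v(u).\qedhere
\]
\end{proof}

\begin{assumption}\label{ass:expr}
Each $H(\cdot,\xi)$ is a convex expression of weighted depth at most $D$, where $D\ge1$. Each $H(x,\cdot)$ is integrable, and $h$ is $G$-Lipschitz on $\R^n$, where $G>0$.
\end{assumption}

From now on a parameter vector has an entry for every nonlinear gate of every scenario. All data are taken to be measurable in $\xi$, which is automatic for countable $\Xi$. Let $o(\xi)$ be the output node of scenario $\xi$, and put
\[
\tilde h(x,\mu)=E[\tilde h_{o(\xi)}(x,\mu)],\qquad\rho(\mu)=E[\rho_{o(\xi)}(\mu)].
\]
The quotient $(H(tu,\xi)-H(0,\xi))/t$ is nondecreasing in $t$. Monotone convergence gives $E[h_{o(\xi)}^\infty(u)]=h^\infty(u)$, and so
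\begin{equation}\label{G}
E[w_{o(\xi)}(u)]\le2G\|u\| .
\end{equation}
This is the only way in which $G$ enters our estimates. When $\rho(\mu)<\infty$, Lemma~\ref{lem:basic}(a) and (b) pass to $\rho$ and $\tilde h$. For positive $\mu$, dominated convergence and \eqref{rec} give $\nabla\tilde h=E[\nabla\tilde h_{o(\xi)}]$.

\section{Gatewise adaptive smoothing accelerated gradient (GASAG) method}

For positive $\mu$, define the stochastic gradient
\[
g(x,\mu,\xi)=\nabla F(x,\xi)+\nabla\tilde h_{o(\xi)}(x,\mu).
\]

\begin{assumption}\label{ass:var}
For $x\in X$ and positive $\mu$ with $\rho(\mu)<\infty$, the vector $g(x,\mu,\xi)$ has mean $\nabla f(x)+\nabla\tilde h(x,\mu)$, and its mean squared distance from this mean is at most $\sigma^2$.
\end{assumption}

If $\nabla F$ is unbiased with variance at most $\sigma_f^2$, and $H(\cdot,\xi)$ is $G_\xi$-Lipschitz, one can take $\sigma=\sigma_f+(E[G_\xi^2])^{1/2}$. When $\Xi$ is finite, we may instead use the exact mean in Step 2 below. Assumption~\ref{ass:var} is then not needed, and all results hold with $\sigma=0$.

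\begin{algo}[GASAG]\label{alg}
Choose $y_0=z_0\in X$, a batch size $m$, and a positive parameter vector $\bar\mu_1$ with $\rho(\bar\mu_1)<\infty$. For $k=1,\dots,N$, with $\alpha_k=2/(k+1)$ and $\theta_k>0$, do the following.
\begin{enumerate}
\item Set $x_k=(1-\alpha_k)y_{k-1}+\alpha_kz_{k-1}$.
\item Draw fresh independent scenarios $\xi_{k,1},\dots,\xi_{k,m}$, and set $g_k=\frac1m\sum_jg(x_k,\bar\mu_k,\xi_{k,j})$.
\item Set $z_k=P_X(z_{k-1}-kg_k/\theta_k)$ and $y_k=(1-\alpha_k)y_{k-1}+\alpha_kz_k$.
\item At every nonlinear gate $v$, set
\[
s_v=\big(\tilde h_{v_i}(x_k,\bar\mu_k)\big)_i,\qquad e_v=\big(\langle\nabla\tilde h_{v_i}(x_k,\bar\mu_k),y_k-x_k\rangle\big)_i,
\]
\[
\mu_{k,v}=\bar\mu_{k,v}+B_v(s_v,e_v,\bar\mu_{k,v}),
\]
where $B_v$ is the linearization error of $\tilde\phi_v$ from Definition~\ref{def:smooth}(iii).
\item Set $\bar\mu_{k+1}=(1-\alpha_{k+1})\mu_k$.
\end{enumerate}
Output $y_N$.
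\end{algo}

The gradients of the inner nodes are never formed. One forward pass gives all $s_v$, one reverse pass gives the gradient of the output, and one forward pass of directional derivatives gives all $e_v$. A further forward pass gives $\rho$.

We use the notation
\[
A_k=\frac{k(k+1)}2,\quad\Delta_k=z_k-z_{k-1},\quad\tau_0=\bar\mu_1,\quad\tau_k=A_k\mu_k,\quad r_k=\rho(\tau_k).
\]
Then $A_k\alpha_k=k$ and $A_k(1-\alpha_k)=A_{k-1}$, and hence
\begin{equation}\label{scale}
A_k\bar\mu_k=\tau_{k-1},\qquad A_k(y_k-x_k)=k\Delta_k .
\end{equation}
Both $\tau_k$ and $r_k$ are nondecreasing in $k$.

The first lemma takes the place of the usual descent inequality. It has no quadratic term.

\begin{lemma}\label{lem:descent}
For every $k\ge1$ and every node $v$,
\begin{equation}\label{descent}
\tilde h_v(y_k,\mu_k)\le\tilde h_v(x_k,\bar\mu_k)+\langle\nabla\tilde h_v(x_k,\bar\mu_k),y_k-x_k\rangle .
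\end{equation}
For every nonlinear gate $v$,
\begin{equation}\label{growth}
\tau_{k,v}^2\le\tau_{k-1,v}^2+2c_v^2\,w_v(k\Delta_k)^2 .
\end{equation}
\end{lemma}

\begin{proof}
At leaves, \eqref{descent} is an equality. Suppose that it holds at the inputs of a gate $v$. If $\phi_v$ is affine, it holds at $v$ by monotonicity. Otherwise write $\beta=B_v(s_v,e_v,\bar\mu_{k,v})$. Monotonicity and Definition~\ref{def:smooth}(ii) give
\begin{align*}
\tilde h_v(y_k,\mu_k)&\le\tilde\phi_v(s_v+e_v,\bar\mu_{k,v}+\beta)\le\tilde\phi_v(s_v+e_v,\bar\mu_{k,v})-\beta\\
&=\tilde\phi_v(s_v,\bar\mu_{k,v})+\langle\nabla\tilde\phi_v(s_v,\bar\mu_{k,v}),e_v\rangle .
\end{align*}
By the chain rule, this is \eqref{descent}.

Put $w=w_v(y_k-x_k)$. By Lemma~\ref{lem:basic}(c), Definition~\ref{def:smooth}(iii) and \eqref{Bw}, we have $2\bar\mu_{k,v}\beta\le c_v^2w^2$ and $\beta\le w$. Since $c_v\ge1$,
\[
\mu_{k,v}^2=(\bar\mu_{k,v}+\beta)^2\le\bar\mu_{k,v}^2+2c_v^2w^2 .
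\]
Multiply by $A_k^2$ and use \eqref{scale}.
\end{proof}

Lemma~\ref{lem:basic}(d) controls the bias caused by one direction, while \eqref{growth} accumulates many directions. The next lemma replaces them by a single random direction, which works for all gates at once.

\begin{lemma}\label{lem:random}
For any $u_1,\dots,u_N\in\R^n$ there is a bounded random vector $U$ such that
\[
E_U\|U\|^2=(1+\ln4N)\sum_k\|u_k\|^2,
\]
and such that every seminorm $w$ on $\R^n$ satisfies
\[
\Big(\sum_kw(u_k)^2\Big)^{1/2}\le2E_U[w(U)].
\]
\end{lemma}

\begin{proof}
Let $U=\sum_k\varepsilon_k\zeta_ku_k$, with all factors independent. The $\varepsilon_k$ are uniform signs. The $\zeta_k$ take values in $[1,2\sqrt N]$, with $P(\zeta_k\ge t)=t^{-2}$ on this interval. Then
\[
E[\zeta_k^2]=1+\int_1^{2\sqrt N}\frac2t\,dt=1+\ln4N,
\]
which gives the first claim.

Put $b_k=w(u_k)$. We may assume $\sum_kb_k^2=1$. Averaging over all signs except the $k$th and applying Jensen's inequality gives $E[w(U)\mid\zeta]\ge\zeta_kb_k$ for each $k$. The indices with $b_k\ge1/(2\sqrt N)$ carry at least $3/4$ of $\sum_kb_k^2$, and each of them has $P(\zeta_kb_k\ge1)=b_k^2$. By independence,
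\[
E_U[w(U)]\ge P\big(\max_k\zeta_kb_k\ge1\big)\ge1-\exp(-3/4)>\tfrac12 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:bias}
Let $\Lambda=6DG\sqrt{1+\ln4N}$. Under Assumption~\ref{ass:expr}, every run of Algorithm~\ref{alg} satisfies
\begin{equation}\label{bias}
r_N\le r_j+\Lambda N\Big(\sum_{k=j+1}^N\|\Delta_k\|^2\Big)^{1/2},\qquad0\le j<N .
\end{equation}
In particular, all $r_k$ are finite.
\end{proposition}

\begin{proof}
Fix the run. Apply Lemma~\ref{lem:random} with $u_k=k\Delta_k$ for $k>j$ and $u_k=0$ otherwise. By \eqref{growth}, at every nonlinear gate of every scenario,
\[
\tau_{N,v}\le\tau_{j,v}+\sqrt2\,c_v\Big(\sum_kw_v(u_k)^2\Big)^{1/2}\le\tau_{j,v}+2\sqrt2\,E_U[c_vw_v(U)].
\]
Lemma~\ref{lem:basic}(a), Jensen's inequality and Lemma~\ref{lem:basic}(d) now give
\begin{align*}
\rho_{o(\xi)}(\tau_N)&\le\rho_{o(\xi)}(\tau_j)+2\sqrt2\,E_U\big[\rho_{o(\xi)}\big((c_vw_v(U))_v\big)\big]\\
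&\le\rho_{o(\xi)}(\tau_j)+2\sqrt2\,D\,E_U[w_{o(\xi)}(U)].
\end{align*}
Averaging over $\xi$ and using \eqref{G}, we get $r_N\le r_j+4\sqrt2\,DG\,E_U\|U\|$. The second moment of $U$, together with $k\le N$ and $4\sqrt2<6$, yields \eqref{bias}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:expr} and \ref{ass:var} hold, and let $\Lambda=6DG\sqrt{1+\ln4N}$. Run Algorithm~\ref{alg} with $\theta_k=2L_f+\gamma_k+\eta_k$ under either of the following rules.
\begin{itemize}
\item[(A)] $\|z_0-x^*\|\le R$, and
\[
\gamma_k=\frac{\sigma N^{3/2}}{R\sqrt m},\qquad\eta_k=\frac{3\Lambda N}R .
\]
\item[(B)] $X$ has diameter at most $R$, and
\[
\gamma_k=\frac{\sigma k^{3/2}}{R\sqrt m},\qquad\eta_k=\frac{2r_{k-1}}{R^2}.
\]
\end{itemize}
Then
\begin{equation}\label{main}
E[\psi(y_N)-\psi^*]\le\frac{2L_fR^2+16r_0}{N^2}+\frac{22\Lambda R}N+\frac{2\sigma R}{\sqrt{mN}} .
\end{equation}
The number $r_0=\rho(\bar\mu_1)$ can be made arbitrarily small by scaling $\bar\mu_1$.
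\end{theorem}

\begin{proof}
Write $\tilde\psi=f+\tilde h$, $\bar g_k=\nabla\tilde\psi(x_k,\bar\mu_k)$ and $\delta_k=g_k-\bar g_k$. Let
\[
\hat x_k=(1-\alpha_k)y_{k-1}+\alpha_kx^* .
\]
By \eqref{descent}, the smoothness of $f$, and convexity,
\begin{align*}
\tilde\psi(y_k,\mu_k)&\le\tilde\psi(x_k,\bar\mu_k)+\langle\bar g_k,y_k-x_k\rangle+\tfrac12L_f\alpha_k^2\|\Delta_k\|^2\\
&\le\tilde\psi(\hat x_k,\bar\mu_k)+\alpha_k\langle\bar g_k,z_k-x^*\rangle+\tfrac12L_f\alpha_k^2\|\Delta_k\|^2 .
\end{align*}
For $k\ge2$ we have $(\hat x_k,\bar\mu_k)=(1-\alpha_k)(y_{k-1},\mu_{k-1})+\alpha_k(x^*,0)$. Joint convexity gives
\[
\tilde\psi(\hat x_k,\bar\mu_k)\le(1-\alpha_k)\tilde\psi(y_{k-1},\mu_{k-1})+\alpha_k\psi^* .
\]
For $k=1$ we have $\hat x_1=x^*$ and $\tilde\psi(x^*,\bar\mu_1)\le\psi^*$. Put $\Phi_0=0$ and $\Phi_k=A_k(\tilde\psi(y_k,\mu_k)-\psi^*)$. Since $A_k\alpha_k^2\le2$,
\[
\Phi_k\le\Phi_{k-1}+k\langle\bar g_k,z_k-x^*\rangle+L_f\|\Delta_k\|^2 .
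\]

The projection in Step 3 and Young's inequality give, respectively,
\begin{align*}
k\langle g_k,z_k-x^*\rangle&\le\frac{\theta_k}2\big(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2-\|\Delta_k\|^2\big),\\
-k\langle\delta_k,z_k-x^*\rangle&\le-k\langle\delta_k,z_{k-1}-x^*\rangle+\frac{k^2\|\delta_k\|^2}{2\gamma_k}+\frac{\gamma_k}2\|\Delta_k\|^2 .
\end{align*}
If $\sigma=0$, all terms with $\delta_k$ are omitted. We sum over $k$. The distance terms sum to at most $\theta_NR^2/2$, because $\theta_k$ is constant under (A), while under (B) it is nondecreasing and all distances are at most $R$. Lemma~\ref{lem:basic}(b) gives $A_N(\psi(y_N)-\psi^*)\le\Phi_N+3r_N$. Hence
\begin{equation}\label{sum}
A_N(\psi(y_N)-\psi^*)\le L_fR^2+Z+Q,
\end{equation}
where
\begin{align*}
Z&=\frac{\gamma_NR^2}2+\sum_{k=1}^N\Big(\frac{k^2\|\delta_k\|^2}{2\gamma_k}-k\langle\delta_k,z_{k-1}-x^*\rangle\Big),\\
Q&=\frac{\eta_NR^2}2+3r_N-\frac12\sum_{k=1}^N\eta_k\|\Delta_k\|^2 .
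\end{align*}
The earlier batches determine $x_k$, $z_{k-1}$ and $\bar\mu_k$. Given those batches, $\delta_k$ has mean zero and second moment at most $\sigma^2/m$. Under either rule, therefore, $E[Z]\le\sigma RN^{3/2}/\sqrt m$.

It remains to bound $Q$. Under (A), put $V=\sum_k\|\Delta_k\|^2$. Proposition~\ref{prop:bias} with $j=0$ gives
\[
Q\le3r_0+3\Lambda N\Big(\frac R2+\sqrt V-\frac V{2R}\Big)\le3r_0+3\Lambda NR .
\]

Under (B), we have $\eta_NR^2/2\le r_N$. If $r_N\le2r_0$, then $Q\le8r_0$. Otherwise, let $j<N$ be the last index with $r_j\le r_N/2$, and put
\[
\omega=R^{-2}\sum_{k=j+2}^N\|\Delta_k\|^2 .
\]
For $k\ge j+2$ we have $\eta_k\ge r_N/R^2$, so $Q\le r_N(4-\omega/2)$. Since $\|\Delta_{j+1}\|\le R$, Proposition~\ref{prop:bias} gives $r_N/2\le\Lambda NR\sqrt{1+\omega}$. Thus
\[
Q\le\Lambda NR\sqrt{1+\omega}\,[8-\omega]_+\le6\sqrt3\,\Lambda NR\le11\Lambda NR .
\]
In every case $Q\le8r_0+11\Lambda NR$. Taking expectations in \eqref{sum} and using $A_N\ge N^2/2$ proves \eqref{main}.
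\end{proof}

\begin{remark}\label{rem:cost}
Rule (A) allows an unbounded feasible set. Rule (B) can be implemented when $\Xi$ is finite, and it uses none of $G$, $D$ and $N$. This is useful because computing the best $G$ is NP-hard. For instance, if $h(x)=\|Wx\|_1$ and $W$ is the oriented vertex-edge incidence matrix of a graph, then $G^2$ is four times the maximum cut.

With mini-batches, Step 4 need not be carried out for scenarios that are not drawn. The parameters of a scenario are determined by the stored pairs $(x_j,y_j)$, so a scenario drawn at iteration $k$ can be brought up to date in $O(k)$ passes. The sampling term in \eqref{main} falls below $\epsilon$ with $O(\sigma^2R^2/\epsilon^2)$ samples, but each sample can cost $O(N)$ passes. The exact-gradient version has no such overhead.
\end{remark}

By a \emph{formula} we mean an expression whose graph is a tree and whose gates are maxima and nonnegative linear combinations, each with at least two inputs.

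\begin{corollary}\label{cor:formula}
Let $h$ be a formula with $S\ge2$ leaves that is $G$-Lipschitz on $\R^n$. Let $X$ have diameter at most $R$, and put $K=2+GR\ln S/\epsilon$. Without knowing $G$, one can reach a point $y\in X$ with $h(y)-\min_Xh\le\epsilon$ in $O(K\sqrt{\ln K})$ iterations. Each iteration needs one projection, $O(1)$ products with the matrix of leaf slopes or its transpose, and $O(S+n)$ further operations.
\end{corollary}

\begin{proof}
Move the coefficients into the leaves and make the tree binary. We reduce its depth by tree contraction \cite{ADKP}. That procedure reduces a binary tree to constant size in $O(\ln S)$ rounds of nonconflicting steps. Each step deletes a leaf and its parent and attaches the sibling to the grandparent.

Label each edge by a map $t\mapsto\max\{a+t,b\}$, where $a$ and $b$ are nodes already built. Initially $a=0$ and $b$ is absent. Adding a built node to $t$, or taking the maximum with it, is a map of this form. These maps are closed under composition, since
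\[
\max\{a+\max\{a'+t,b'\},b\}=\max\big\{(a+a')+t,\ \max\{a+b',b\}\big\}.
\]
So each step can update the labels, keeping the value of the tree unchanged, with $O(1)$ binary sums and maxima. We obtain an expression for the same function $h$ with $O(S)$ gates and weighted depth $O(\ln S)$. Its Lipschitz constant is unchanged, because the function is unchanged.

Now apply Theorem~\ref{thm:main}(B) with $f\equiv0$ and $\sigma=0$, choosing $L_f$ and $\bar\mu_1$ so that $2L_fR^2+16r_0\le\epsilon/2$.
\end{proof}

\section{Lower bounds}

\subsection{Fixed smoothing functions}

The usual way to smooth an expectation is to smooth each scenario. The next theorem limits every construction of this kind, even one that uses the whole distribution and unlimited computation.

Let $p$ be a prime and $n=2p^2$. Write $x=(s,t)$, where $s$ is indexed by the points of the plane $\mathbb F_p^2$ and $t$ by its $p^2$ nonvertical lines. Let $\xi$ be uniform on $\mathbb F_p$, and define
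\begin{equation}\label{plane}
H(x,\xi)=\max_{\ell\text{ of slope }\xi}\Big\{t_\ell+\sum_{i\in\ell}|s_i|\Big\}.
\end{equation}
This expression has weighted depth $O(\sqrt{\ln n})$.

\begin{theorem}\label{thm:static}
The mean $h$ of \eqref{plane} is $\sqrt2$-Lipschitz. Suppose that for all sufficiently small $\mu>0$ there are convex functions $\hat H_\mu(\cdot,\xi)$ on the unit ball such that
\[
|\hat H_\mu(\cdot,\xi)-H(\cdot,\xi)|\le\kappa_\xi\mu,
\]
and such that $E[\hat H_\mu(\cdot,\xi)]$ has an $(L/\mu)$-Lipschitz gradient, where $L>0$. Then $\kappa:=E[\kappa_\xi]$ satisfies
\[
\kappa L\ge\frac p{12}\ge\frac{\sqrt n}{17}.
\]
\end{theorem}

\begin{proof}
A linear piece of $h$ selects one line of each slope, with signs on its points. Let $\nu_i$ be the number of selected lines through the point $i$. Two lines of different slopes meet exactly once, so $\sum_i\nu_i^2=p^2+p(p-1)$. The squared norm of the gradient of the piece is at most $p^{-2}(\sum_i\nu_i^2+p)=2$.

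Since $H$ is positively homogeneous, the convex function $\hat H_\mu(\mu x,\xi)/\mu$ is within $\kappa_\xi$ of $H(x,\xi)$ on the ball of radius $1/\mu$. Along a sequence $\mu\to0$, these functions converge pointwise to convex functions $K_\xi$ on $\R^n$ \cite[Theorem 10.9]{Rock}. The limits satisfy $|K_\xi-H(\cdot,\xi)|\le\kappa_\xi$, and $\frac L2\|\cdot\|^2-E[K_\xi]$ is convex. A convex function that is bounded on a line is constant on it. Hence $K_\xi$ does not depend on $t_\ell$ when $\ell$ has a slope other than $\xi$.

Put $a=1/(3L)$, and write $\mathbf e_i$ and $\mathbf e_\ell$ for coordinate vectors. For a line $\ell$ of slope $\xi$ and for a point $i$, define
\[
J_\ell(s)=K_\xi(s,pa\,\mathbf e_\ell),\qquad\bar J_i(s)=\frac1p\sum_{\ell\ni i}J_\ell(s).
\]
Exactly one line of each slope passes through $i$. By the independence just shown, $\bar J_i$ is the restriction of $E[K_\xi]$ to $t=pa\sum_{\ell\ni i}\mathbf e_\ell$. So $\frac L2\|s\|^2-\bar J_i(s)$ is convex.

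Let the coordinates of $s$ be independent and uniform on $\{-a,a\}$. Let $s^\ell$ be $s$ with the coordinates on $\ell$ set to zero. For $t=pa\,\mathbf e_\ell$, the line $\ell$ attains the maximum in \eqref{plane} at both $s$ and $s^\ell$. For any $g\in\partial J_\ell(s)$ we therefore have
\[
pa-2\kappa_\xi\le J_\ell(s)-J_\ell(s^\ell)\le\sum_{i\in\ell}g_is_i\le\sum_{i\in\ell}\big[J_\ell(s+s_i\mathbf e_i)-J_\ell(s)\big].
\]
Summing over all $p^2$ lines and dividing by $p$ gives
\begin{equation}\label{lines}
p^2a-2p\kappa\le\sum_i\big[\bar J_i(s+s_i\mathbf e_i)-\bar J_i(s)\big].
\end{equation}

Fix all coordinates except $s_i$, and let $\chi(b)$ be the value of $\bar J_i$ at $s_i=b$. The function $Lb^2-\chi(b)-\chi(-b)$ is even and convex, so it is nondecreasing for $b\ge0$. The conditional mean of the $i$th term in \eqref{lines} is thus
\[
\tfrac12\big[\chi(2a)+\chi(-2a)-\chi(a)-\chi(-a)\big]\le\tfrac32La^2=\tfrac a2 .
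\]
Consequently $p^2a-2p\kappa\le p^2a/2$, which gives $\kappa\ge pa/4=p/(12L)$.
\end{proof}

For this family, a guarantee of the form $\sqrt{\kappa L}\,R/N$ is of order at least $n^{1/4}R/N$. Randomized smoothing attains that order without using any structure. Theorem~\ref{thm:main} with exact gradients gives $O(\sqrt{\ln n\,\ln N}\,R/N)$. Theorem~\ref{thm:static} concerns the constants of smoothing functions, and does not assert that every method built on them is slow on this particular example.

\subsection{Dependence on the iteration count and the weighted depth}

Let $X$ be the unit ball and $h(x)=\phi(Wx-b)$, where $\phi$ and $b$ are known and $W$ is not. In round $k\le N$, a \emph{matrix-vector method} deterministically chooses vectors $x_k$ and $\lambda_k$ from the earlier answers, and receives $Wx_k$ and $W^T\lambda_k$. It then outputs $x_{N+1}\in X$. An iteration of Algorithm~\ref{alg} takes three such rounds.

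Part (a) below is a classical bound of Nemirovsky \cite{Nem92}, which we include with a short proof. Adversaries of this type were applied to matrix games in \cite{KS}.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $T=N+1$. For each matrix-vector method with $N$ rounds, there are instances of the following two kinds.
\begin{itemize}
\item[(a)] $\phi$ is the Euclidean norm, $D=1$, $G\le1$, and
\[
h(x_T)-\min_Xh\ge\frac1{2T}.
\]
\item[(b)] $\phi$ is the maximum of $q=(4T^2)^N$ coordinates, $D=O(\sqrt{N\ln N})$, $G\le5/4$, and
\[
h(x_T)-\min_Xh\ge\frac1{2\sqrt T}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $n=2T$. Once $x_k$ is chosen, for $k\le T$, select a unit vector $u_k$ orthogonal to $x_1,\dots,x_k$ and to $u_1,\dots,u_{k-1}$. We build $W=\sum_{k=1}^Td_ku_k^T$, where $d_k$ is fixed at the same time as $u_k$ and is orthogonal to $\lambda_1,\dots,\lambda_{k-1}$. The answers in round $k$ then involve only terms that are already fixed, so they agree with the final matrix.

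(a) Fix a unit vector $a_1\in\R^{2T}$ and put $b=a_1/(2\sqrt T)$. In round $k\le N$, choose a unit vector $a_{k+1}$ orthogonal to $a_1,\dots,a_k$ and $\lambda_1,\dots,\lambda_k$. Put $a_{T+1}=0$ and $d_k=(a_k-a_{k+1})/2$. Then $\|W\|\le1$, and $h$ vanishes at $T^{-1/2}\sum_ku_k$. Since $\langle u_T,x_T\rangle=0$,
\[
\Big\langle Wx_T-b,\ \sum_{k=1}^Ta_k\Big\rangle=-\frac1{2\sqrt T}.
\]
The sum has norm $\sqrt T$, so $h(x_T)\ge1/(2T)$.

(b) Put $b=0$, $M=4T^2$ and $I_1=\{1,\dots,q\}$. Let $Y_k$ be the span of $\lambda_1,\dots,\lambda_k$, with $Y_0=\{0\}$.

Consider round $k\le N$. By Auerbach's lemma, $Y_k$ has a basis of $\ell_1$-unit vectors in which all coefficients of any $\lambda\in Y_k$ are at most $\|\lambda\|_1$ in absolute value. Let $\pi_i$ be the sum of the absolute $i$th coordinates of the basis vectors. Then $\sum_i\pi_i\le k$, and $|\lambda(i)|\le\pi_i\|\lambda\|_1$ on $Y_k$. Let $I_{k+1}$ consist of the $|I_k|/M$ indices in $I_k$ with the smallest $\pi_i$. Then
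\[
\sum_{i\in I_{k+1}}|\lambda(i)|\le\frac kM\|\lambda\|_1\le\frac{\|\lambda\|_1}{4T}\qquad\text{for all }\lambda\in Y_k .
\]
Finally put $I_{T+1}=\emptyset$. Note that $|I_T|=1$.

By duality, the $\ell_\infty$ distance from a vector $d$ to $Y_{k-1}^\perp$ is the maximum of $\langle d,\lambda\rangle$ over $\lambda\in Y_{k-1}$ with $\|\lambda\|_1\le1$. We can therefore choose $d_k\in Y_{k-1}^\perp$ with
\[
\|d_k-\mathbf 1_{I_k\setminus I_{k+1}}\|_\infty\le\frac1{4T}.
\]
The nonempty sets $I_k\setminus I_{k+1}$ partition the rows of $W$, and each row in the $k$th set is within $1/(4\sqrt T)$ of $u_k$. Hence $G\le5/4$, and on $X$ the function $h$ is within $1/(4\sqrt T)$ of $\max_k\langle u_k,x\rangle$. The latter function is nonnegative at $x_T$, and equals $-1/\sqrt T$ at $-T^{-1/2}\sum_ku_k$. The claim follows.
\end{proof}

In both cases the error is $\Omega(DG/(N\sqrt{\ln N}))$. So for this class of methods and any $\delta>0$, neither $1/N$ can be replaced by $1/N^{1+\delta}$ nor $D$ by $D^{1-\delta}$ in Theorem~\ref{thm:main}.

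\section{Applications}

\subsection{Portfolio risk and robust support vector machines}

Both models considered in \cite{WZ21} have $D=1$. For a random vector $a$, put
\[
M_1(a)=\sup_{\|u\|\le1}E|\langle a,u\rangle|,\qquad M_2(a)=\sup_{\|u\|\le1}\big(E\langle a,u\rangle^2\big)^{1/2}.
\]
The conditional value-at-risk model with returns $a$ and level $\alpha$ has the nonsmooth term
\[
h(z,t)=(1-\alpha)^{-1}E[-\langle a,z\rangle-t]_+,
\]
so $G\le(M_1(a)+1)/(1-\alpha)$. The Wasserstein robust support vector machine with signed features $a$ and label cost $\chi$ has
\[
h(z,t)=E\max\{1-\langle a,z\rangle,\ 1+\langle a,z\rangle-\chi t,\ 0\},
\]
so $G\le M_1(a)+\chi$. Rule (A) covers the unbounded feasible sets of both models.

The standard analysis with a common smoothing parameter has $M_2$ in place of $M_1$. The ratio $M_2/M_1$ can be arbitrarily large when rare scenarios are large. In \eqref{main}, second moments enter only through the sampling term.

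\subsection{Input convex neural networks}

An input convex network \cite{ICNN} has layers $a^{j+1}=\varphi(U_ja^j+W_jx+b_j)$ with entrywise nonnegative $U_j$. If the activation $\varphi$ is convex, nondecreasing and Lipschitz, the network is a convex expression. By Example~\ref{ex:atoms}(c), its weighted depth is at most the number $D$ of layers. Rule (B) minimizes it over a convex set of diameter $R$ in $\tilde O(1+DGR/\epsilon)$ passes, for any layer widths. The bound involves the true Lipschitz constant of the network, rather than a product of norms of its weight matrices. The corresponding guarantee for the subgradient method is $O(G^2R^2/\epsilon^2)$ passes.

\section{Conclusion}

For Lipschitz convex expressions, the structure that certifies convexity is enough to obtain the rate $1/N$ with the black-box constant $GR$, up to the weighted depth and a logarithm. The method needs a smoothing function for each atom only, and lets each gate adapt its own parameter. No fixed scenario-wise convex smoothing has comparable constants in general.

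Three questions remain open. Our proof needs the Lipschitz constant on $\R^n$, and we do not know whether one on a neighborhood of $X$ suffices. The mini-batch version spends up to $O(N)$ passes on a fresh sample, which may be avoidable. Finally, for expressions made only of sums and binary maxima, Theorem~\ref{thm:lower}(b) forces a factor of order $\sqrt{D/\ln D}$, while our upper bound has the factor $D$.

\begin{thebibliography}{99}
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nes05} Yu. Nesterov, Smooth minimization of non-smooth functions, \emph{Math. Program.} 103 (2005).
\bibitem{Survey} A. V. Gasnikov et al., How to look inside the black box: a survey of Yu. E. Nesterov's contributions, arXiv:2611.07114.
\bibitem{BT} A. Beck and M. Teboulle, Smoothing and first order methods: a unified framework, \emph{SIAM J. Optim.} 22 (2012).
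\bibitem{TD} Q. Tran-Dinh, Adaptive smoothing algorithms for nonsmooth composite convex minimization, \emph{Comput. Optim. Appl.} 66 (2017).
\bibitem{Lan} G. Lan, An optimal method for stochastic composite optimization, \emph{Math. Program.} 133 (2012).
\bibitem{DBW} J. C. Duchi, P. L. Bartlett and M. J. Wainwright, Randomized smoothing for stochastic optimization, \emph{SIAM J. Optim.} 22 (2012).
\bibitem{OG} H. Ouyang and A. Gray, Stochastic smoothing for nonsmooth minimizations: accelerating SGD by exploiting structure, arXiv:1205.4481.
\bibitem{WZ21} R. Wang and C. Zhang, Adaptive smoothing mini-batch stochastic accelerated gradient method for nonsmooth convex stochastic composite optimization, arXiv:2112.03716.
\bibitem{WZ23} R. Wang and C. Zhang, Stochastic smoothing accelerated gradient method for general constrained nonsmooth convex composite optimization, arXiv:2308.01252.
\bibitem{Hoda} S. Hoda, A. Gilpin, J. Pe\~na and T. Sandholm, Smoothing techniques for computing Nash equilibria of sequential games, \emph{Math. Oper. Res.} 35 (2010).
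\bibitem{MB} A. Mensch and M. Blondel, Differentiable dynamic programming for structured prediction and attention, ICML, 2018.
\bibitem{GBY} M. Grant, S. Boyd and Y. Ye, Disciplined convex programming, in \emph{Global Optimization: From Theory to Implementation}, Springer, 2006.
\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347.
\bibitem{AdaHedge} S. de Rooij, T. van Erven, P. D. Gr\"unwald and W. M. Koolen, Follow the leader if you can, hedge if you must, \emph{J. Mach. Learn. Res.} 15 (2014).
\bibitem{CFR} M. Zinkevich, M. Johanson, M. Bowling and C. Piccione, Regret minimization in games with incomplete information, NIPS, 2007.
\bibitem{PCFR} G. Farina, C. Kroer and T. Sandholm, Faster game solving via predictive Blackwell approachability: connecting regret matching and mirror descent, AAAI, 2021.
\bibitem{RS} A. Rakhlin and K. Sridharan, Optimization, learning, and games with predictable sequences, NIPS, 2013.
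\bibitem{Nik} E. M. Nikishin, Resonance theorems and superlinear operators, \emph{Russian Math. Surveys} 25 (1970).
\bibitem{Mau} B. Maurey, Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$, \emph{Ast\'erisque} 11 (1974).
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{ADKP} K. Abrahamson, N. Dadoun, D. G. Kirkpatrick and T. Przytycka, A simple parallel tree contraction algorithm, \emph{J. Algorithms} 10 (1989).
\bibitem{Nem92} A. S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992).
\bibitem{KS} G. Kornowski and O. Shamir, The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria, COLT, 2025.
\bibitem{ICNN} B. Amos, L. Xu and J. Z. Kolter, Input convex neural networks, ICML, 2017.
\end{thebibliography}

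\end{document}
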